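# How Much It Costs to Make One Line of AdaBoost.M1 Work for All Performance Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost.M1 and AdaBoost.M1W differ only in how they weight the base classifiers. Eibl and Pfeiffer give a separate version of this line of code for every level $C$, which secures a share $C$ of the votes for the true group. We ask whether a single line can serve all levels at once. For base classifiers of accuracy at least $p$, the best line for all levels up to $p-\delta_0$ needs $(1/8+o(1))\ln(1/\delta_0)$ times as many rounds as the tuned lines. The lower bound covers every way of choosing nonnegative weights, however adaptive. It rests on one base learner that makes the standard error analysis tight for all weights and all rounds. It follows that no algorithm of this form approaches the maximum margin at the tuned rate without being told the desired precision. An integral test decides which rates are possible.

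## 1 Introduction

Let $\mathcal L=\{(x_1,g_1),\dots,(x_N,g_N)\}$ be a learning set with $N\ge3$ distinct objects and groups $g_i\in G$. Many boosting algorithms have the form of Fig. 1 and differ only in the marked line.

---

**Initialization:** $D_1(i)=1/N$.

**For** $t=1,2,\dots$**:**

- Get $h_t:X\to G$ from the base learner, with error $\epsilon_t=\sum_iD_t(i)I(h_t(x_i)\ne g_i)$.
- $(*)$ Choose $\alpha_t\ge0$.
- Set $D_{t+1}(i)=D_t(i)e^{-\alpha_tI(h_t(x_i)=g_i)}/Z_t$, where $Z_t$ normalizes.

**Output after $T$ rounds:** $H(x)=\arg\max_g\sum_{t\le T}\alpha_tI(h_t(x)=g)$.

**Fig. 1.** The common form of AdaBoost.M1 and its relatives.

---

We write

$$f_T(i)=\sum_{t\le T}\alpha_tI(h_t(x_i)=g_i),\qquad S_T=\sum_{t\le T}\alpha_t,\qquad m_T=\min_i f_T(i)/S_T .$$

We call $f_T(i)$ the score of example $i$. Eibl and Pfeiffer [3] introduced the measure $err_C$, which counts the examples whose true group gets less than a share $C$ of the votes. It vanishes exactly when $m_T\ge C$. They drive it to zero with the line

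$$\alpha_t=\ln\frac{(1-C)(1-\epsilon_t)}{C\epsilon_t}. \tag{1}$$

For $C=1/2$ this is AdaBoost.M1 [6]. For $C=1/|G|$ it is AdaBoost.M1W, later also known as SAMME [16], and $err_C$ is the guessing error. Other levels are useful too: if $m_T>1/(\ell+1)$, the true group of every example is among the $\ell$ groups with the most votes.

Fix $\epsilon\in(0,1)$ and put $p=1-\epsilon$ and $v=p\epsilon$. If all $\epsilon_t\le\epsilon$, line (1) reaches the level $C=p-\delta$ in about $2v\ln N/\delta^2$ rounds. No boosting algorithm improves this order [5]. However, $C$ must be chosen in advance, and the line for one level can fail completely at another (Section 4). So we ask: *is there one line that does the work of all the lines (1), and what does it cost?*

Upper bounds are known from work on margins, because for two groups $2m_T-1$ is the minimum margin. AdaBoost$^*$ [13] needs $O(\ln N/\delta^2)$ rounds, but takes $\delta$ as an input. Arc-gv [1] and coordinate ascent boosting need no such input, and the bounds proved for them in [14] grow faster than $\delta^{-3}$. Weights proportional to $\sqrt{\ln N/t}$ lose a factor $\ln^2(1/\delta)$ [4].

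In convex optimization, the drawback of using step sizes as averaging weights motivated dual averaging [12]. Lower bounds for horizon-free step sizes are known there for the last iterate under schedules fixed in advance [9, 10]. These do not cover a line such as that of arc-gv, which inspects the current scores. For such lines we know of no lower bound beyond the order $\ln N/\delta^2$.

In this paper we determine the cost, including its leading constant. We first derive a new line heuristically and call the resulting algorithm AdaBoost.M1U. Then we prove its guarantee and a matching lower bound. Finally we apply the results to the two levels of AdaBoost.M1 and AdaBoost.M1W.

## 2 Ad-hoc Derivation of AdaBoost.M1U

We start from the standard analysis [3, 4]. For $q\in[0,1]$ and $\alpha\ge0$ let

$$\psi_q(\alpha)=q\alpha+\ln(1-q+qe^{-\alpha}),\qquad \psi=\psi_p .$$

This function is convex in $\alpha$, with

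$$\psi_q(0)=\psi_q'(0)=0,\qquad \psi_q''(0)=q(1-q),\qquad \psi_q''(\alpha)\le\min\{1/4,\ q(1-q)e^\alpha\}.$$

It is concave in $q$ and vanishes at $q=0$ and $q=1$.

Put $p_t=1-\epsilon_t$. The update gives $\sum_ie^{-f_T(i)}=N\prod_tZ_t$ and $-\ln Z_t=p_t\alpha_t-\psi_{p_t}(\alpha_t)$. Hence

$$\min_if_T(i)\ge\sum_{t\le T}\big(p_t\alpha_t-\psi_{p_t}(\alpha_t)\big)-\ln N. \tag{2}$$

Each summand increases with $p_t$. So if all $\epsilon_t\le\epsilon$, then

$$m_T\ge p-R_T,\qquad R_T:=\frac{\ln N+\sum_{t\le T}\psi(\alpha_t)}{S_T}. \tag{3}$$

By (2), line (1) reaches the level $p-\delta$ within $\lceil\ln N/K(\delta)\rceil$ rounds, where

$$K(\delta)=\max_\alpha\big(\delta\alpha-\psi(\alpha)\big)\sim\frac{\delta^2}{2v}\qquad(\delta\to0).$$

Formula (3) shows the conflict between levels. Large weights reach the low levels quickly, but their terms $\psi(\alpha_t)$ stay in the numerator forever.

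To balance the levels, measure time by $s\approx t/\ln N$ and write $\alpha_t=a(s)/\sqrt v$. For small weights, $R_T\approx\sqrt v\,Q/\int a$, where $Q=1+\frac12\int a^2$. Suppose every level is to take $\Lambda/16$ times its tuned number of rounds. This requires $\int a=Q\sqrt{8s/\Lambda}$. If $Q$ varies slowly, we get $a=Q\sqrt{2/(\Lambda s)}$ and $Q'=Q^2/(\Lambda s)$. With $Q(1)=1$ the solution is

$$Q(s)=\frac{\Lambda}{\Lambda-\ln s},\qquad a(s)=\frac{\sqrt{2\Lambda/s}}{\Lambda-\ln s}. \tag{4}$$

It blows up at $\ln s=\Lambda$. The level $p-\delta_0$ needs $\ln s\approx2\ln(1/\delta_0)$, which suggests the factor $\frac18\ln(1/\delta_0)$. Fig. 2 gives the resulting line, which uses neither $C$ nor $\epsilon$. This derivation is only heuristic, and the proofs follow in the next section.

---

**Input:** $\delta_0$. Put $\Lambda=2\ln(1/\delta_0)+2\sqrt{\ln(1/\delta_0)}$, $\ s_t=1+t/\ln N$ and $a_t=a(s_t)$.

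Run Fig. 1 as long as $\ln s_t\le\Lambda-\sqrt\Lambda$, with the line

$$(*)\qquad\alpha_t=\frac{a_t}{\sqrt{\epsilon_t(1-\epsilon_t)+a_t}} .$$

**Fig. 2.** Algorithm AdaBoost.M1U.

---

## 3 Theoretical Analysis

Throughout, $\epsilon$ is fixed and constants may depend on it.

**Definition 1.** *An $\epsilon$-learner is a base learner that returns $h_t$ with $\epsilon_t\le\epsilon$ in every round. A rule is any way of choosing $\alpha_t\in[0,\infty)$ in line $(*)$. Both may use the whole history. The rule may also use $h_t$, $N$, $\epsilon$ and random numbers. For $0<\delta<p$, let $t(\delta)\le\infty$ be the first $T$ with $S_T>0$ and $m_T\ge p-\delta$. The slowdown is*

$$slow(\delta):=\frac{\delta^2\,t(\delta)}{2v\ln N}.$$

Line (1) has slowdown at most $1+o(1)$ at its own level, as $\delta\to0$.

**Theorem 1.** *As $\delta_0\to0$, AdaBoost.M1U satisfies*

$$slow(\delta)\le\big(\tfrac18+o(1)\big)\ln(1/\delta_0),$$

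*uniformly over $N\ge3$, all $\epsilon$-learners and all $\delta\in[\delta_0,p)$.*

*Proof.* (i) We first treat one round. On the range used, $a$ is decreasing, so $a_t\le\sqrt{2/\Lambda}=o(1)$. Since $\alpha_t\le\sqrt{a_t}$ and $p_t(1-p_t)\alpha_t^2\le a_t^2$, we have

$$\psi_{p_t}(\alpha_t)\le(1+o(1))\,a_t^2/2 .$$

Let $C=p-\delta$. The function $q\mapsto(q-C)/\sqrt{q(1-q)+a_t}$ is increasing, because its derivative has the sign of $2a_t+q(1-C)+C(1-q)$. Therefore

$$(p_t-C)\alpha_t\ge\frac{\delta a_t}{\sqrt{v+a_t}}=(1-o(1))\frac{\delta a_t}{\sqrt v}.$$

(ii) Now we sum. Let $s=s_T$ satisfy $s\ge2\sqrt\Lambda$ and $\ln s\le\Lambda-\sqrt\Lambda$. Since $a$ decreases and $s_1\le2$,

$$\ln N+\tfrac12\sum_{t\le T}a_t^2\le\Big(1+\tfrac12\int_1^sa^2\Big)\ln N=\frac{\Lambda\ln N}{\Lambda-\ln s},$$

$$\sum_{t\le T}a_t\ge\ln N\int_{s/\sqrt\Lambda}^sa\ \ge\frac{(1-\Lambda^{-1/4})\sqrt{8\Lambda s}\,\ln N}{\Lambda-\ln s+\frac12\ln\Lambda}.$$

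Because $\Lambda-\ln s\ge\sqrt\Lambda$, inequality (2) yields

$$\min_if_T(i)-CS_T\ge\frac{\ln N}{\Lambda-\ln s}\Big((1-o(1))\,\delta\sqrt{8\Lambda s/v}-(1+o(1))\Lambda\Big).$$

(iii) The right side is nonnegative once $s\ge(1+o(1))\Lambda v/(8\delta^2)$. For small $\delta_0$, the first such $s_T$ lies between $2\sqrt\Lambda$ and $\Lambda/\delta_0^2$, so (ii) applies to it. Thus $slow(\delta)\le(1+o(1))\Lambda/16$. □

A rule could conceivably do much better than (3) predicts, for example by correcting the worst examples with a few very large weights. The next theorem excludes this.

Its building block is the greedy base learner of Rudin, Schapire and Daubechies [14]. They used it to show that a bound on the limiting margin of AdaBoost is tight, in a setting with bounded weights. To handle arbitrary weights we average an entropy potential with capped distributions [8, 15] over many caps.

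**Theorem 2.** *Let $J$ be a positive integer with $\eta:=\max\{9/(vJ),\ 5J/\ln N\}<1$. There is an $\epsilon$-learner such that, for every rule and every $T$ with $S_T>0$,*

$$m_T\le\max\{0,\ p+2^{-J}-(1-\eta)R_T\}.$$

*Proof.* Put $M=4^J$ and $P=p+2^{-J}$. Since $2^{-J}<1/J<v/9$, we have $1-P\ge\epsilon/2$.

(i) *One block.* Consider a block of $M$ examples whose scores are initially zero. In each round, sort them so that $f_1\le\dots\le f_M$. Let $D_i\propto e^{-f_i}$ be their weights, normalized within the block.

The *greedy choice with threshold $\pi$* takes the least $r$ with $D_1+\dots+D_r\ge\pi$. It classifies the first $r$ examples correctly and the others wrongly. We claim that for $p\le\pi\le p+1/M$ it always maintains

$$\min_if_i\le\sum_t\big(P\alpha_t-(1-\eta)\psi(\alpha_t)\big), \tag{5}$$

where the sum runs over the rounds played on the block.

For each of the $J$ caps $c\in\{2^{-J-1},\dots,2^{-2J}\}$ define

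$$\Psi_c(f)=\min\Big\{\sum_iw_i\big(f_i+\ln(Mw_i)\big):\ \sum_iw_i=1,\ 0\le w_i\le c\Big\}.$$

Relative entropy is nonnegative, so $\Psi_c(f)\ge\min_if_i$ and $\Psi_c(0)=0$. It suffices to show that a round with weight $\alpha$ raises the average of the $\Psi_c$ by at most $P\alpha-(1-\eta)\psi(\alpha)$.

(ii) *One cap.* By the Lagrange conditions, the minimizer is $w_i=\min\{c,\lambda D_i\}$ for some $\lambda>0$. Thus $w_i$ is nonincreasing in $i$ and $w_i/D_i$ is nondecreasing. Every initial segment therefore has no more mass under $w$ than under $D$. Applying this to the first $r-1$ examples gives

$$q:=w_1+\dots+w_r\le\pi+c\le P .$$

Call the cap *small* if $rc<2/\epsilon$ and *large* otherwise. We choose a set $F$ of frozen examples:

- For a small cap, $F=\{1,\dots,r\}$.
- For a large cap, $F=\{i:w_i=c\}$. This is an initial segment with at most $1/c<r$ elements.

Put $\mu_c=\sum_{i\in F}w_i$, $\ q'=(q-\mu_c)/(1-\mu_c)$ and $Z=1-q'+q'e^{-\alpha}$. Define

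$$w_i'=w_i\quad(i\in F),\qquad w_i'=w_ie^{-\alpha I(i\le r)}/Z\quad(i\notin F).$$

This is a distribution, and it respects the cap. For a small cap, $w'=w$. For a large cap, only the entries with $i>r$ can grow, and they satisfy

$$w_i'\le\frac1{r(1-q)}\le\frac2{\epsilon r}\le c .$$

We use $w'$ as a candidate for the new scores $f_i+\alpha I(i\le r)$. For a large cap, $f_i+\ln(Mw_i)$ is constant outside $F$, and the total mass outside $F$ is unchanged. For a small cap, $Z=1$. So in both cases $\Psi_c$ rises by at most

$$\mu_c\alpha-(1-\mu_c)\ln Z .$$

This expression increases with $q'$, and $q'\le P':=(P-\mu_c)/(1-\mu_c)\le P$. Concavity in the subscript gives $\psi_{P'}\ge(P'/P)\psi_P$. Hence the rise is at most

$$P\alpha-(1-\mu_c)\psi_{P'}(\alpha)\le P\alpha-(1-\mu_c/P)\,\psi_P(\alpha). \tag{6}$$

(iii) *All caps.* A small cap has $\mu_c\le rc<2/\epsilon$. The caps are distinct powers of two, so the small ones contribute at most $4/\epsilon$ to $\sum_c\mu_c$.

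For a large cap, the examples $r,\dots,M$ are not capped, and their $D$-mass exceeds $1-\pi\ge\epsilon/2$. So $\lambda\le2/\epsilon$, and $i\in F$ implies $c\le2D_i/\epsilon$. The large caps therefore contribute at most

$$\sum_i\ \sum_{c\le2D_i/\epsilon}c\ \le\ \sum_i4D_i/\epsilon=4/\epsilon .$$

By (6), the average rise is at most $P\alpha-(1-8/(vJ))\psi_P(\alpha)$. Concavity and $\psi_1=0$ give

$$\psi_P\ge\frac{1-P}{1-p}\,\psi\ge\Big(1-\frac1{vJ}\Big)\psi .$$

This proves (5).

(iv) *The learner.* Split the learning set into one target block and $n=\lfloor N/M\rfloor-1$ filler blocks, each of size $M$. Leftover examples are always classified correctly. Put $\ell=\ln N-5J\ge(1-\eta)\ln N$. Since $N>e^{5J}$, we have $n\ge N/(2M)$.

Phase 1 lasts as long as the smallest filler score is at most $\ell$. The learner misclassifies the whole target block. It treats all filler blocks identically, by the greedy choice with threshold $p+1/M$. The sum of $e^{-f}$ over the target block is $M$. Over the fillers it is at least

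$$ne^{-\ell}\ge e^{5J}/(2M)\ge M^2 .$$

So the target block has weight at most $1/M$, and $\epsilon_t\le1/M+(\epsilon-1/M)=\epsilon$. Throughout this phase the minimum score is zero.

Suppose phase 1 ends with round $t_1$. By (5), applied to a filler block,

$$0\le\sum_{t\le t_1}\big(P\alpha_t-(1-\eta)\psi(\alpha_t)\big)-\ell . \tag{7}$$

In phase 2 the learner classifies all fillers correctly. It treats the target block by the greedy choice with threshold $p$, so again $\epsilon_t\le\epsilon$. The target scores start this phase at zero. Adding (5) for the target block to (7) gives

$$\min_if_T(i)\le PS_T-(1-\eta)\Big(\ln N+\sum_{t\le T}\psi(\alpha_t)\Big)\qquad(T\ge t_1).$$

Division by $S_T$ completes the proof. □

It follows that all levels draw on one common budget.

**Theorem 3.** *For every $\gamma>0$ there are $\delta_1,\kappa>0$ with the following property. For every sufficiently large $N$ there is an $\epsilon$-learner against which every rule satisfies*

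$$\int_{N^{-\kappa}}^{\delta_1}\frac{d\delta}{\delta\cdot slow(\delta)}\le8+\gamma .$$

*Proof.* (i) Fix a small $\eta>0$. Use the learner of Theorem 2 with $J=\lfloor\eta\ln N/5\rfloor$, and put $\kappa=\eta/10$. For large $N$ we have $9/(vJ)\le\eta$ and $2^{-J}\le\eta N^{-\kappa}$.

Let $Q_t=\ln N+\sum_{j\le t}\psi(\alpha_j)$. If $N^{-\kappa}\le\delta<p$ and $T=t(\delta)$ is finite, Theorem 2 gives $(1-\eta)R_T\le(1+\eta)\delta$. Hence

$$S_T/Q_T\ge(1-2\eta)/\delta . \tag{8}$$

(ii) We now rescale the weights. Choose $\theta>0$ with $\psi(\alpha)\ge(1-\eta)v\alpha^2/2$ on $[0,\theta]$, and put $A=\theta/\psi(\theta)$. By convexity, $\alpha\le A\psi(\alpha)$ for $\alpha>\theta$. Define

$$b_t=\frac{\alpha_t}{Q_t}I(\alpha_t\le\theta),\qquad B_T=\sum_{t\le T}b_t .$$

Since $\psi(\alpha_t)/Q_t^2\le1/Q_{t-1}-1/Q_t$,

$$\sum_{t=1}^\infty b_t^2\le\frac2{(1-\eta)\,v\ln N}. \tag{9}$$

Since $Q_t$ is nondecreasing, $S_T/Q_T\le B_T+A$. Put $\delta_1=\min\{\eta/A,\ p/2\}$. For $\delta\in[N^{-\kappa},\delta_1]$, inequality (8) and the monotonicity of $B_T$ show that

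$$t(\delta)\le T\quad\Longrightarrow\quad \delta B_T\ge1-3\eta. \tag{10}$$

(iii) Hardy's inequality [7, Theorem 326] states that $\sum_T(B_T/T)^2\le4\sum_tb_t^2$. We combine it with $1/t\le\sum_{T\ge t}T^{-2}$, (10) and (9):

$$\begin{aligned}
\int_{N^{-\kappa}}^{\delta_1}\frac{2\,d\delta}{\delta^3\,t(\delta)}
&\le\sum_{T=1}^\infty\frac1{T^2}\int_{N^{-\kappa}}^{\delta_1}I(t(\delta)\le T)\,\frac{2\,d\delta}{\delta^3}\\
&\le\frac1{(1-3\eta)^2}\sum_{T=1}^\infty\frac{B_T^2}{T^2}\\
&\le\frac8{(1-3\eta)^2(1-\eta)\,v\ln N}.
\end{aligned}$$

Multiply by $v\ln N$ and take $\eta$ small enough. □

**Corollary 1.** *Let $\delta_0\to0$ with $\ln(1/\delta_0)=o(\ln N)$. Then*

$$\inf_{\text{rules}}\ \sup_{\epsilon\text{-learners}}\ \sup_{\delta_0\le\delta<p}slow(\delta)=\big(\tfrac18+o(1)\big)\ln(1/\delta_0).$$

*Proof.* Theorem 1 is the upper bound. For fixed $\gamma$ we eventually have $\delta_0\ge N^{-\kappa}$. By Theorem 3, the supremum of the slowdown on $[\delta_0,\delta_1]$ is then at least $\ln(\delta_1/\delta_0)/(8+\gamma)$. □

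AdaBoost.M1U still needs the finest precision $\delta_0$ as an input. Without it the cost is slightly higher.

**Corollary 2.** *Let $u:[0,\infty)\to[1,\infty)$ be nondecreasing. There is a rule with $slow(\delta)=O(u(\ln(1/\delta)))$, uniformly over $N$, $\delta$ and all $\epsilon$-learners, if and only if $\int_0^\infty dx/u(x)<\infty$.*

*Proof.* Necessity follows from Theorem 3 with $x=\ln(1/\delta)$ and $N\to\infty$.

For sufficiency we may replace $u(x)$ by $\min\{u(x),(1+x)^2\}$, which keeps the integral finite. Call its value $U$. Take $s_t$ as in Fig. 2 and use

$$\alpha_t=\big(s_t\,u(\tfrac13\ln s_t)\big)^{-1/2}.$$

Then $\sum_t\psi(\alpha_t)\le\frac18\sum_t\alpha_t^2\le U\ln N$ and $S_T\ge T\alpha_T$. For $s=s_T\ge2$ it follows that

$$R_T\le2(1+U)\sqrt{u(\tfrac13\ln s)/s}.$$

Take the first $T$ with $s_T\ge4(1+U)^2u(\ln(1/\delta))/\delta^2$. For small $\delta$ we have $s_T\le\delta^{-3}$. Thus $R_T\le\delta$, and (3) gives $t(\delta)\le T$. Larger $\delta$ are covered because $t(\delta)$ is nonincreasing. □

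So a slowdown of order $\ln^{1+\beta}(1/\delta)$ is possible for every $\beta>0$, while $\ln(1/\delta)\ln\ln(1/\delta)$ is impossible.

These lower bounds also apply to margin maximization. Suppose $pM$ is an integer, as it is for $p=3/4$. Our learner is then correct on at most a fraction $p$ of the target block in each round. For the class of all such classifiers, the best minimum share of any vote is exactly $p$. The learner therefore belongs to the "nonoptimal case" of [14], where each edge is at least the maximum margin. In that setting no rule, arc-gv and coordinate ascent boosting included, needs only $O(\ln N/\delta^2)$ rounds for all $\delta$.

The logarithm is caused by changing only one line. Suppose we use an unweighted vote and also change the update, by computing $D_t$ with exponential weights at rate $\sqrt{8\ln N/t}$. The regret of this method is at most $\sqrt{2T\ln N}+\sqrt{(\ln N)/8}$ for all $T$ [2, Theorem 2.3]. Every example then gets at least $pT$ minus this many correct votes, so the slowdown is bounded.

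## 4 Examples

We return to the levels $1/|G|$ and $1/2$, and write $k=|G|\ge3$. First, AdaBoost.M1W cannot take over the task of AdaBoost.M1. Mukherjee and Schapire [11] showed that beating random guessing does not ensure that any vote is correct. The bounded-edge argument of [14] shows that AdaBoost.M1W can fail even where AdaBoost.M1 succeeds.

**Proposition 1.** *If $0<\epsilon_t\le\epsilon<1/k$ for all $t$, the training error of AdaBoost.M1W tends to zero. If $1/k<\epsilon<1/2$, there are a learning set and an $\epsilon$-learner for which it eventually misclassifies every example.*

*Proof.* For AdaBoost.M1W,

$$\frac1N\sum_ie^{S_T/2-f_T(i)}=\prod_{t\le T}e^{\alpha_t/2}Z_t=\prod_{t\le T}k\sqrt{\frac{\epsilon_t(1-\epsilon_t)}{k-1}}. \tag{11}$$

The left side bounds the training error. Each factor increases with $\epsilon_t$ on $(0,1/2)$ and equals 1 at $\epsilon_t=1/k$. This proves the first claim.

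For the second, fix $\epsilon'\in(1/k,\epsilon)$. Let $A$ be the weight that AdaBoost.M1W gives to the error $\epsilon'$, and take $N\ge e^A/(\epsilon-\epsilon')$. Use the greedy choice with threshold $p$ on the whole learning set, and give all wrong votes on an example to one fixed group.

By induction, the scores differ by at most $A$. Indeed, this bound implies $D_t(i)\le\epsilon-\epsilon'$, so $\epsilon'\le\epsilon_t\le\epsilon$ and $\alpha_t\le A$. Adding $\alpha_t$ to the smallest scores preserves the bound. Now (11) tends to infinity, so $f_T(i)-S_T/2\to-\infty$ for every $i$. □

For finitely many levels, Theorem 2 gives the exact trade-off.

**Proposition 2.** *Fix $p>\delta_1>\dots>\delta_n>0$ and $\tau_1,\dots,\tau_n>0$, and let $N\to\infty$. Some rule achieves $t(\delta_j)\le(\tau_j+o(1))\ln N$ for all $j$ and all $\epsilon$-learners if and only if there are $d_i,\beta_i\ge0$ with*

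$$\sum_{i\le j}d_i\le\tau_j,\qquad\sum_{i\le j}d_i\big(\delta_j\beta_i-\psi(\beta_i)\big)\ge1\qquad(j=1,\dots,n). \tag{12}$$

*Proof.* Given (12), use the weight $\beta_i$ for $\lceil d_i(\ln N+\sqrt{\ln N})\rceil$ rounds, for $i=1,\dots,n$ in turn, and apply (3).

Conversely, use Theorem 2 with $J=\lceil\sqrt{\ln N}\rceil$. The times $t(\delta_1)\le\dots\le t(\delta_n)$ cut the run into $n$ phases. Let $d_i\ln N$ be the length of phase $i$ and $\beta_i$ its mean weight, or zero if the phase is empty. Jensen's inequality gives (12) with $\tau_j+o(1)$ and $\delta_j+o(1)$ in place of $\tau_j$ and $\delta_j$.

Since $\psi(\beta)\ge p\beta+\ln\epsilon$, every $\beta_i$ above a fixed constant contributes negatively and can be replaced by zero. A convergent subsequence now gives (12). □

No rule attains the tuned times $\tau_j=1/K(\delta_j)$ at two different levels, because $\beta_1$ would have to maximize both $\delta_1\beta-\psi(\beta)$ and $\delta_2\beta-\psi(\beta)$.

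For the levels $1/k$ and $1/2$, let $\rho$ be the smallest factor for which $\tau_j=\rho/K(\delta_j)$ is attainable. We evaluate it in the limit $\epsilon\uparrow1/2$, where $\delta_2\to0$, $\delta_1\to1/2-1/k$ and $\psi(\beta)\to\ln\cosh(\beta/2)$. With $E=\delta_1\beta_1-\psi(\beta_1)$, conditions (12) become $\rho\ge K(\delta_1)/E$ and $\rho\ge\delta_1\beta_1/E$. The best choice is $\beta_1=K(\delta_1)/\delta_1$, which gives Table 1.

**Table 1.** The cost of serving the levels of both AdaBoost.M1 and AdaBoost.M1W, as $\epsilon\uparrow1/2$.

| number of groups | 3 | 10 | 26 | $\to\infty$ |
|---|---|---|---|---|
| factor $\rho$ | 1.34 | 1.38 | 1.42 | $\ln2/\ln(8/5)\approx1.47$ |

## 5 Conclusion and Future Work

One line of code can replace the whole family (1), but it needs more rounds. For all levels up to $p-\delta_0$ the factor is $(1/8+o(1))\ln(1/\delta_0)$, and AdaBoost.M1U attains it. Without a finest precision, an integral test decides which factors are possible. For finitely many levels the exact trade-off is (12). All these lower bounds follow from Theorem 2, which shows that the standard bound (3) is essentially the true worst case of every rule.

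Our lower bounds use two assumptions. The weights are nonnegative. Also, as in the theorem of [3], the base learner only has to meet an error bound and need not minimize the weighted error over a fixed class. We do not know whether negative weights or an exactly minimizing base learner can remove the logarithm.
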